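\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Var{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vU}{\widehat v_{\mathrm{UMIS}}}
\newcommand{\vT}{\widehat v_{\mathrm{TMIS}}}

\begin{document}
\title{\textbf{The Price of Unbiasedness in Off-Policy Evaluation\\ for Tabular Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{yin20} showed that a slightly biased estimator asymptotically attains the Cram\'er--Rao bound for tabular off-policy evaluation. Their proof goes through a fictitious estimator that is both efficient and exactly unbiased. We determine when a real estimator can have both properties. Let $H$ be the horizon, $d_m$ the smallest state occupancy of the logging policy, and $D$ the per-step R\'enyi divergence of order two between the policies. There is a sharp worst-case threshold at $HD/\log\frac1{1-d_m}$ episodes. Below it, \emph{every} unbiased estimator has variance exponential in $H$, even on a two-state MDP whose Cram\'er--Rao bound is $O(H^2/n)$. Above it, an explicit unbiased estimator attains that bound up to a lower-order term. For every MDP in which all changes of state have probability of order $1/H$, we also find the threshold of that instance and the exact exponent of its smallest unbiased variance. Finally, we extend the lower bound to estimators with small bias, which determines the smallest fold size that data splitting can use.
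\end{abstract}

\section{Introduction}

\emph{Off-policy evaluation} (OPE) estimates the value of one policy from episodes generated by another. Importance sampling does this without bias, but its variance grows exponentially with the horizon. Marginalized and model-based estimators avoid this growth, and their optimality is usually certified by comparison with the Cram\'er--Rao bound. That bound is a statement about unbiased estimators. We show that in long-horizon problems it can underestimate their variance by an exponential factor, even when every state has been visited hundreds of times at every step.

\noindent\textbf{Problem setup.} A Markov decision process (MDP) $M$ has a set $\cS$ of $S\ge2$ states, $A$ actions, horizon $H\ge 2$, initial law $d_1$, and kernels $P_t(s'|s,a)$ from time $t$ to time $t+1$. The reward $r_t$ is drawn independently from a law determined by $(t,s_t,a_t)$. We observe $n$ independent episodes of a logging policy $\mu$ and wish to estimate $v^\pi=\E_\pi[\sum_{t=1}^Hr_t]$. Both policies are known and do not depend on time.

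\noindent\textbf{Existing methods.} Trajectory-wise importance sampling \citep{precup00} and its doubly robust version \citep{jiang16} are unbiased. Marginalized importance sampling (MIS) replaces products of action ratios by estimated occupancy ratios \citep{liu18,xie19}. The Tabular-MIS estimator (TMIS) of \citet{yin20} matches the Cram\'er--Rao bound of \citet{jiang16} to first order, under a sample size condition that is linear in $H$. It is biased because a state-action pair may be missing from the data. Its analysis uses an unbiased \emph{fictitious} estimator, which consults the true model wherever data are scarce.

\noindent\textbf{Our goal.} The bias of TMIS is exponentially small in the number of visits, so one might expect to remove it at a negligible cost. We ask what that cost is. The question also governs the data-splitting estimator of \citet{yin20}, since averaging over folds reduces the variance and leaves the bias unchanged.

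\subsection{Summary of results}

We prove three things.
\begin{enumerate}
\item Every unbiased estimator suffers the curse of horizon until each state has a number of visits linear in $H$. We find the exact worst-case threshold and the exact exponent below it (Corollary~\ref{cor:worst}). For comparison, $O(\log H)$ visits per state-action pair give TMIS polynomial error.
\item For slowly moving MDPs we solve the problem instance by instance (Theorem~\ref{thm:instance}). The exponent is given by a variational formula that involves only the per-state divergences and the state process of the logging policy.
\item An estimator that avoids the exponential variance must have worst-case bias at least $e^{-O(nd_m)}$, up to polynomial factors (Theorem~\ref{thm:bias}). Hence averaging over folds can keep the rate $H^2/n$ only with folds of size $\Omega(\min\{H,\log n\})$, whichever estimator is used on the folds. This size is also sufficient (Corollary~\ref{cor:split}).
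\end{enumerate}

\noindent\textbf{Key proof ingredients.} The mean of an estimator is a polynomial in the transition probabilities. Unbiasedness near a well-explored MDP therefore implies unbiasedness at distant MDPs, including those in which some state is almost never visited. This determines how the estimator must treat an episode that is alone in its state: it has to pay the variance of importance sampling for as long as the episode stays alone. The threshold is the sample size at which this payment balances the probability that all other episodes stay away.

\subsection{Other related work}

\noindent\textbf{Lower bounds for OPE.} The Cram\'er--Rao and efficiency bounds of \citet{jiang16} and \citet{kallus20} can be exponential without Markov structure, but are polynomial on all the MDPs considered here. \citet{liu20} prove exponential variance for two specific estimators, ordinary and per-decision importance sampling. Exponential lower bounds for all estimators are known with function approximation \citep{wang20,jia24} or hidden states \citep{jajoo26}. No such bound can hold in a well-explored tabular MDP, by the guarantees of \citet{yin20}, \citet{duan20} and \citet{yin21}. We know of no earlier superpolynomial lower bound for all unbiased estimators in that setting.

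\noindent\textbf{Unbiased estimation.} The closest work in reinforcement learning is that of \citet{grune11}, who derive the minimum variance unbiased value estimator for \emph{on-policy} data. The quantity we study is the bound of \citet{barankin49}. We bound it from below with higher derivatives of the likelihood, as \citet{bhatt46} did, except that we take the derivatives far from the true parameter. The polynomial form of unbiased estimation is classical \citep{halmos46}. General lower bounds on the bias--variance trade-off are developed by \citet{derumigny23}. Our proof of such a bound uses complex analysis, in the manner of work on population recovery \citep{polyanskiy17}.

\section{Method}

\subsection{Problem description}

Write $d_t^\mu$ and $d_t^\pi$ for the occupancy measures, $V_t^\pi$ for the value function (with $V^\pi_{H+1}=0$), and $r_t^\pi(s)$ for the mean reward at $s$ under $\pi$. A superscript $\pi$ or $\mu$ on a kernel means that the action has been averaged out. Let $\rho(a|s)=\pi(a|s)/\mu(a|s)$ and
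\[
D(s)=\log\sum_a\frac{\pi(a|s)^2}{\mu(a|s)}\ \ge 0,\qquad D=\max_sD(s).
\]

\begin{assumption}[Bounded rewards]\label{as:rew}
All rewards lie in $[0,1]$.
\end{assumption}

\begin{assumption}[Exploration]\label{as:exp}
For all $t,s,a$ we have $\mu(a|s)\ge\alpha>0$ and $d_t^\mu(s)\ge d_m>0$.
\end{assumption}

Let $\cM(d_m)$ be the class of horizon-$H$ MDPs that satisfy both assumptions. Put $\sigma_t^2(s,a)=\Var[r_t+V^\pi_{t+1}(s_{t+1})\mid s_t=s,a_t=a]$. The Cram\'er--Rao bound is $\sigma^2/n$, where
\[
\sigma^2=\Var[V_1^\pi(s_1)]+\sum_{t,s,a}\frac{d_t^\pi(s,a)^2}{d_t^\mu(s,a)}\,\sigma_t^2(s,a).
\]
The law of total variance gives
\begin{equation}\label{eq:ltv}
\Var[V_1^\pi(s_1)]+\sum_{t,s,a}d_t^\pi(s,a)\sigma_t^2(s,a)\le\Var_\pi\Big[\sum_tr_t\Big]\le \frac{H^2}4,
\end{equation}
so $\sigma^2\le H^2/(4\alpha d_m)$ on $\cM(d_m)$. An estimator is any function of the data, possibly randomized. It is \emph{unbiased on} a set of MDPs if its mean equals $v^\pi$ at each of them.

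\subsection{Unbiased-MIS estimator}

Let $n_{t,s}$ and $n_{t,s,a}$ be the visit counts at time $t$. Let $\widehat d_1$, $\widehat P_t$ and $\widehat r_t$ be the empirical initial law, kernels and mean rewards. Given action weights $w_t(a|s)$ that vanish when $n_{t,s,a}=0$, define
\[
\widehat d_{t+1}(s')=\sum_{s,a}\widehat d_t(s)w_t(a|s)\widehat P_t(s'|s,a),\qquad
\widehat v=\sum_{t,s,a}\widehat d_t(s)w_t(a|s)\widehat r_t(s,a).
\]
The choice $w_t(a|s)=\pi(a|s)\one\{n_{t,s,a}\ge1\}$ gives $\vT$. The \emph{Unbiased-MIS} estimator $\vU$ takes $k=\lceil\alpha^{-1}\log(2Hn)\rceil$ and
\begin{equation}\label{eq:w}
w_t(a|s)=\begin{cases}
\rho(a|s)\,n_{t,s,a}/n_{t,s}&\text{if }1\le n_{t,s}\le k,\\[4pt]
\dfrac{\pi(a|s)\one\{n_{t,s,a}\ge1\}}{1-(1-\mu(a|s))^{n_{t,s}}}&\text{if }n_{t,s}>k.
\end{cases}
\end{equation}
The first line is the rule of \citet{xie19}. The second is the TMIS rule with the inclusion-probability correction of \citet{horvitz52}. The role of this estimator is to show that our lower bounds are exact.

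\section{Main Results}

We begin with a lower bound and an upper bound that hold at every sample size. All proofs are in the appendix.

\begin{theorem}\label{thm:lower}
Suppose that $x_0:=d_m/(1-1/H)<1-(S-1)d_m$. There is a time-homogeneous $M\in\cM(d_m)$ such that, for every $n$, every estimator $T$ that is unbiased on $\cM(d_m)$ satisfies
\[
\Var_M[T]\ \ge\ \frac{d_m}{nH^2}\;e^{(H-1)D}\,(1-x_0)^n.
\]
It is enough that $T$ be unbiased on a certain two-parameter family of time-homogeneous MDPs with known deterministic rewards.
\end{theorem}

\begin{theorem}\label{thm:upper}
The estimator $\vU$ is unbiased on all MDPs. On $\cM(d_m)$, for every $\eta\in(0,1/2]$,
\[
\sqrt{\Var[\vU]}\le\frac{\sigma}{\sqrt{(1-\eta)n}}+\frac{2H}{n\alpha d_m}+H\sqrt{p_n}+3H\sqrt{HS(1+n)^k\,e^{HD}(1-d_m)^n},
\]
where $p_n=HSA\,e^{-\eta^2n\alpha d_m/2}$.
\end{theorem}

The exponential terms in the two theorems agree.

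\begin{corollary}[Sharp threshold]\label{cor:worst}
Fix $\pi$, $\mu$, $d_m<1/S$ and $\beta>0$. Let $\Lambda=\log\frac1{1-d_m}$ and $n=\lfloor\beta H\rfloor$. Then
\[
\lim_{H\to\infty}\frac1H\log\Big(1+\inf_{T}\sup_{M\in\cM(d_m)}\Var_M[T]\Big)=\max\{D-\beta\Lambda,\,0\},
\]
where the infimum is over estimators that are unbiased on $\cM(d_m)$. If $\beta>D/\Lambda$, then $\sqrt{\Var[\vU]}\le(1+o(1))\sigma/\sqrt n+O(1)$ uniformly on $\cM(d_m)$.
\end{corollary}

\begin{remark}[Efficiency]
When $\sigma$ is of order $H$, the term $\sigma/\sqrt n$ is of order $\sqrt H$ and dominates the $O(1)$ term. Thus $\vU$ is efficient as soon as the threshold is crossed.
\end{remark}

\begin{remark}[The requirement of $\Omega(H)$ visits]
\citet{yin20} assume a number of visits that is linear in $H$. Their own variance identity shows that TMIS needs only logarithmically many (Lemma~\ref{lem:tmis}). Corollary~\ref{cor:worst} shows that a linear number is exactly what an unbiased estimator needs.
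\end{remark}

\subsection{The threshold of an individual instance}

The efficiency of TMIS holds at each MDP separately, so we want a result of the same kind. We work in the scaling used in the simulation of \citet{yin20}, where an episode changes state $O(1)$ times. Unlike that simulation, we require every transition to be possible.

\begin{assumption}[Slow dynamics]\label{as:slow}
For a constant $\kappa\ge1$ and all $t$, $a$ and $s'\ne s$,
\[
d_1(s)\ge\frac1\kappa,\qquad \frac1{\kappa H}\le P_t(s'|s,a)\le\frac\kappa H .
\]
Moreover, $r_H^\pi(z)-r_H^\pi(z')\ge1/\kappa$ for some states $z,z'$.
\end{assumption}

For $X\subseteq[H]\times\cS$, let
\[
q(X)=\P_\mu\big[(t,s_t)\notin X\text{ for all }t\big]
\]
be the probability that one logged episode avoids $X$. A \emph{schedule} is a nonempty $X$ with at most one state at each time. Its \emph{gain} is $G(X)=\sum_{(t,s)\in X}D(s)$. Maximizing over schedules, define
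\[
\Phi_n(M)=\max_X\big\{G(X)+n\log q(X)\big\},\qquad
n^*(M)=\max_X\frac{G(X)}{\log(1/q(X))}.
\]
Call an estimator \emph{unbiased near $M$} if it is unbiased on the MDPs that have the reward laws of $M$ and have $(d_1,P_1,\dots,P_{H-1})$ in some neighborhood of that of $M$. The neighborhood may be arbitrarily small, and the estimator may be designed with knowledge of $M$. Let $\mathcal V_n(M)$ be the infimum of $\Var_M[T]$ over such estimators.

\begin{theorem}\label{thm:instance}
Fix $\kappa$ and policies $\pi,\mu$ with $D>0$. Let $H\to\infty$ with $H/\kappa\le n\le\kappa H$. The following hold uniformly over all $M$ that satisfy Assumptions~\ref{as:rew} and~\ref{as:slow}.
\begin{enumerate}
\item[(i)] Every estimator that is unbiased near $M$ has $\Var_M[T]\ge\exp(\Phi_n(M)-o(H))$.
\item[(ii)] $\sqrt{\Var_M[\vU]}\le(1+o(1))\,\sigma/\sqrt n+O(1)+\exp(\Phi_n(M)/2+o(H))$.
\end{enumerate}
In particular,
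\[
\log\big(1+\mathcal V_n(M)\big)=\max\{\Phi_n(M),0\}+o(H).
\]
Moreover, $n^*(M)=\Theta(H)$, and there is $c>0$ such that $\Phi_n\ge c\varepsilon H$ whenever $n\le(1-\varepsilon)n^*$, while $\Phi_n\le-c\varepsilon H$ whenever $n\ge(1+\varepsilon)n^*$.
\end{theorem}

\begin{remark}
The curse of horizon for unbiased estimators is thus present at every slow MDP. The threshold does not depend on the rewards or on the state distribution of $\pi$. It is of order $H$ even when actions have no effect in $M$, so that $d_t^\pi(s)=d_t^\mu(s)$. The single estimator $\vU$, which does not know $M$, attains the optimal exponent at all these instances.
\end{remark}

\subsection{Building blocks of the analysis}

\noindent\textbf{Isolating one episode.} To prove (i), we move from $M$ to an MDP in which a schedule $X$ is unreachable. There we differentiate once in each transition probability along $X$. A derivative inside a stretch of $X$ can act only on the episode that the previous derivative brought there. The mixed derivative of the likelihood therefore has squared norm about $e^{G(X)}q(X)^{-n}$. The mixed derivative of the value is about $e^{G(X)}$, and the Cauchy--Schwarz inequality gives the bound.

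\noindent\textbf{Avoidance with a fixed logging policy.} Conditioning an episode to avoid $X$, as in Doob's $h$-transform, changes its action probabilities. We may change only the MDP. We use a version of the transform with harmonic means over actions and prove that it has almost the same cost.

\noindent\textbf{Counting schedules.} To prove (ii), we bound the second moment of the weights by the gain of the set of sparsely visited states. There are exponentially many such sets. A stability property of $q$ reduces them to $e^{o(H)}$ representatives.

\subsection{Nearly unbiased estimators and data splitting}

The obstruction remains when a small bias is allowed.

\begin{theorem}\label{thm:bias}
Let $S=3$ and $d_m\le1/7$. Let $\pi$ always take an action $a^*$ that $\mu$ takes with probability $\alpha\le1/2$. Suppose an estimator has absolute bias at most $b$ and variance at most $V$ throughout $\cM(d_m)$. Then
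\[
V+4\ge\frac{d_m}{48n}\,\alpha^{-(H-1)}(1-3d_m)^n
\qquad\text{or}\qquad
b\sqrt{V+4}\ge\frac{d_m^2}{128}\,e^{-1323\,nd_m}.
\]
\end{theorem}

We have not optimized the constants. A \emph{data-splitting estimator} divides the episodes into $n/n_0$ folds of size $n_0$, applies one estimator to each fold, and averages the results. \citet{yin20} use TMIS on the folds and require $n_0$ to exceed both a multiple of $H$ and a polylogarithm of $n$. The optimal requirement is the smaller of $H$ and $\log n$.

\begin{corollary}\label{cor:split}
In the setting of Theorem~\ref{thm:bias}, fix $\alpha$ and $d_m$, and let $H\to\infty$ with $n\ge H^5$. Any data-splitting estimator with mean square error $O(H^2/n)$ on $\cM(d_m)$ has
\[
n_0\ \ge\ \frac c{d_m}\min\{H\log(1/\alpha),\ \log n\}
\]
for large $H$, where $c>0$ is absolute. Conversely, this error is attained with $n_0=O(\min\{H,\log n\})$.
\end{corollary}

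\section{Examples}

The variances above come from events too rare to appear in a direct simulation, so we give two calculations.

\noindent\textbf{A numerical instance.} Take two states, two actions, a uniform $\mu$ and a deterministic $\pi$. Let $d_m=0.1$, $H=1000$ and $n=5000$. Each state has at least $500$ expected visits at each step. The Cram\'er--Rao bound is at most $1000$, and Lemma~\ref{lem:tmis} with $\eta=1/2$ bounds the mean square error of TMIS by $2500$. On the MDP of Theorem~\ref{thm:lower}, every unbiased estimator has variance above $10^{60}$.

\noindent\textbf{The effect of mixing.} Take a slow MDP on $\{0,1\}$ with $D(1)=D$. Suppose the logged states form a stationary chain with $d^\mu(1)=d\le1/2$ and relaxation time $t_{\rm rel}=\Theta(H)$. That is, $P^\mu(1|0)=d/t_{\rm rel}$ and $P^\mu(0|1)=(1-d)/t_{\rm rel}$.

Every entry of every positive power of $P^\mu$ is at most $1-d/t_{\rm rel}$. With two states, avoiding a schedule prescribes the state at each of its times. A schedule with $j$ points therefore has $G\le jD$ and $q\le(1-d)(1-d/t_{\rm rel})^{j-1}$. Both bounds are attained by holding state $1$ on an interval. For large $H$ the resulting ratio increases in $j$, so
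\[
n^*=(1+o(1))\,\frac{D}{H^{-1}\log\frac1{1-d}+d/t_{\rm rel}}.
\]
For small $d$, the required number of visits $n^*d$ is about $D/(H^{-1}+t_{\rm rel}^{-1})$.

\section{Discussion}

\noindent\textbf{Variance and typical error.} The estimators $\vU$ and $\vT$ differ by at most $H/n$ whenever all state counts exceed $k$. Below the threshold, an unbiased estimator can therefore still be accurate with high probability. Our lower bounds concern its variance, which is the quantity addressed by the Cram\'er--Rao bound and the one that determines the mean square error of an average over folds.

\noindent\textbf{Open problem: faster dynamics.} Theorems~\ref{thm:lower} and~\ref{thm:upper} settle the worst case over all well-explored MDPs, but the formula for individual instances is proved only under Assumption~\ref{as:slow}. The second example suggests a threshold of order $Dt_{\rm rel}/d$ when $t_{\rm rel}$ is large but much smaller than $H$. We have not proved this. Our approximations of $q(X)$ are additive, and that regime needs multiplicative ones.

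\section{Conclusion}

The guarantees of \citet{yin20} can be strengthened to exact unbiasedness above a sharp threshold that is linear in the horizon. Below the threshold, removing the exponentially small bias of TMIS costs an exponentially large variance, whatever estimator is used. The same obstruction sets the limit on how finely the data can be split.

\begin{thebibliography}{99}
\bibitem[Barankin(1949)]{barankin49} E.~W. Barankin. Locally best unbiased estimates. \emph{Ann. Math. Statist.}, 20, 1949.
\bibitem[Bhattacharyya(1946)]{bhatt46} A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8, 1946.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny23} A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 2023. arXiv:2006.00278.
\bibitem[Duan and Wang(2020)]{duan20} Y.~Duan and M.~Wang. Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516, 2020.
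\bibitem[Gr\"unew\"alder and Obermayer(2011)]{grune11} S.~Gr\"unew\"alder and K.~Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. \emph{Machine Learning}, 2011. arXiv:0908.3458.
\bibitem[Halmos(1946)]{halmos46} P.~R. Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17, 1946.
\bibitem[Horvitz and Thompson(1952)]{horvitz52} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.}, 47, 1952.
\bibitem[Jajoo(2026)]{jajoo26} P.~Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
\bibitem[Jia et~al.(2024)]{jia24} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
\bibitem[Jiang and Li(2016)]{jiang16} N.~Jiang and L.~Li. Doubly robust off-policy value evaluation for reinforcement learning. \emph{ICML}, 2016.
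\bibitem[Kallus and Uehara(2020)]{kallus20} N.~Kallus and M.~Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{JMLR}, 21, 2020.
\bibitem[Liu et~al.(2018)]{liu18} Q.~Liu, L.~Li, Z.~Tang and D.~Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. \emph{NeurIPS}, 2018.
\bibitem[Liu et~al.(2020)]{liu20} Y.~Liu, P.-L. Bacon and E.~Brunskill. Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. \emph{ICML}, 2020.
\bibitem[Polyanskiy et~al.(2017)]{polyanskiy17} Y.~Polyanskiy, A.~T. Suresh and Y.~Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem[Precup et~al.(2000)]{precup00} D.~Precup, R.~S. Sutton and S.~Singh. Eligibility traces for off-policy policy evaluation. \emph{ICML}, 2000.
\bibitem[Wang et~al.(2020)]{wang20} R.~Wang, D.~P. Foster and S.~M. Kakade. What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895, 2020.
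\bibitem[Xie et~al.(2019)]{xie19} T.~Xie, Y.~Ma and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. \emph{NeurIPS}, 2019.
\bibitem[Yin and Wang(2020)]{yin20} M.~Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. \emph{AISTATS}, 2020. arXiv:2001.10742.
\bibitem[Yin et~al.(2021)]{yin21} M.~Yin, Y.~Bai and Y.-X. Wang. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. \emph{AISTATS}, 2021.
\end{thebibliography}

\appendix
\clearpage
\begin{center}{\LARGE Appendix}\end{center}

\section{Technical lemmas}

For a signed measure $\Psi$ on state-action paths, or on $n$-tuples of them, write $\|\Psi\|^2=\sum\Psi^2/\P_M$, where $\P_M$ is the corresponding law under $M$ and $\mu$. This norm is multiplicative over product measures.

\begin{lemma}[Coefficient inequality]\label{lem:coef}
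Let $\mathcal U$ be a set of MDPs with common reward laws, viewed as points $(d_1,P)$, with nonempty interior in its affine hull $\mathcal H$. Let $M\in\mathcal U$ give positive probability to every path that is possible under some member of $\mathcal U$. On $\mathcal H$, define the likelihood of the $n$ state-action paths and the value $v^\pi$ by their usual polynomial formulas, even where some entries are negative.

Take an affine map $\theta\mapsto(d_1^\theta,P^\theta)$ from $\mathbb R^p$ into $\mathcal H$ and a nonconstant monomial in $\theta$. Let $\Psi$ be its coefficient in the likelihood and $\psi_v$ its coefficient in $v^\pi$. Then every $T$ that is unbiased on $\mathcal U$ satisfies $\psi_v^2\le\Var_M[T]\,\|\Psi\|^2$.
\end{lemma}

\begin{proof}
Assume the variance is finite. Replace $T$ by its conditional mean given all states and actions. This conditional mean is the same function for all members of $\mathcal U$, is still unbiased, and has no larger variance. Now the mean of $T$ and $v^\pi$ are polynomials that agree on $\mathcal U$, hence on $\mathcal H$. Comparing coefficients gives $\sum T\Psi=\psi_v$. In the same way, $\Psi$ vanishes outside the support of $\P_M$. The likelihood has total mass one on $\mathcal H$, so $\sum\Psi=0$. Apply the Cauchy--Schwarz inequality to $\psi_v=\sum(T-\E_MT)\Psi$.
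\end{proof}

\begin{lemma}[Error of TMIS]\label{lem:tmis}
On $\cM(d_m)$, with $\eta$ and $p_n$ as in Theorem~\ref{thm:upper}, the absolute bias of $\vT$ is at most $Hp_n$, and
\[
\sqrt{\E(\vT-v^\pi)^2}\le\epsilon_n:=\frac\sigma{\sqrt{(1-\eta)n}}+\frac H{n\alpha d_m}+H\sqrt{p_n}.
\]
\end{lemma}

\begin{proof}
Let $E_{t,s,a}=\{n_{t,s,a}\ge(1-\eta)nd_t^\mu(s,a)\}$. The fictitious estimator $\widetilde v$ is TMIS with the true kernel and mean reward substituted wherever $E_{t,s,a}$ fails. Let $\widetilde d_t$ be its state occupancies, which are probability vectors. \citet[Appendix~B]{yin20} prove that $\vT,\widetilde v\in[0,H]$, that $\E\widetilde v=v^\pi$ and $\E\widetilde d_t=d_t^\pi$, and that
\begin{equation}\label{eq:yw}
\Var[\widetilde v]=\frac{\Var[V_1^\pi(s_1)]}n+\sum_{t,s,a}\E\Big[\frac{\widetilde d_t(s)^2}{n_{t,s,a}}\one(E_{t,s,a})\Big]\pi(a|s)^2\sigma_t^2(s,a).
\end{equation}
Put $m=(1-\eta)n\alpha d_m$. Since $\widetilde d_t(s)^2\le\widetilde d_t(s)$, \eqref{eq:yw} and \eqref{eq:ltv} give $\Var[\widetilde v]\le\Var_\pi[\sum_tr_t]/m$. Applied to the reward that is $1$ at $(t,s)$ and $0$ elsewhere, this gives $\Var[\widetilde d_t(s)]\le d_t^\pi(s)/m$. Substituting $\E\widetilde d_t(s)^2\le d_t^\pi(s)^2+d_t^\pi(s)/m$ back into \eqref{eq:yw} yields
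\[
\Var[\widetilde v]\le\frac{\sigma^2}{(1-\eta)n}+\frac{H^2}{4m^2}.
\]
Finally, $\P[\vT\neq\widetilde v]\le p_n$ by the multiplicative Chernoff bound and a union bound.
\end{proof}

\section{Proofs of the worst-case results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a state with the largest divergence $1$, and call some other state $0$. Put $\delta=1/H^2$ and define $M_{x,\theta}$ as follows.
\begin{itemize}
\item An episode starts in state $1$ with probability $x$. Otherwise it starts uniformly in one of the other states, all of which are absorbing.
\item From state $1$, action $a$ stays with probability $1-\delta+\theta\rho(a|1)$ and otherwise moves to $0$.
\item The reward is $\one\{s_t=1\}$.
\end{itemize}
For $x_0\le x\le1-(S-1)d_m$ and $0\le\theta\le\alpha\delta$, this MDP lies in $\cM(d_m)$, because $x_0(1-\delta)^{H-1}\ge d_m$. We apply Lemma~\ref{lem:coef} with $M=M_{x_0,0}$ and the monomial $x\theta^{H-1}$.

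Since $\sum_a\pi(a|1)\rho(a|1)=e^D$, the value is $x\sum_{t=1}^H(1-\delta+\theta e^D)^{t-1}$. Hence $\psi_v=e^{(H-1)D}$.

One episode has law $(1-x)p_0+xp_1^\theta$, where $p_1^\theta$ and $p_0$ are the laws given $s_1=1$ and $s_1\neq1$. The coefficient of $\theta^{H-1}$ in $p_1^\theta$ is
\[
\phi=\one\{s_1=\dots=s_{H-1}=1\}\big(\one\{s_H=1\}-\one\{s_H=0\}\big)\prod_{t<H}\rho(a_t|1)\prod_{t\le H}\mu(a_t|s_t).
\]
So $\Psi$ is the sum over $i$ of the product measure with factor $\phi$ in position $i$ and $p_0$ elsewhere. These $n$ terms have disjoint supports. Also $\|p_0\|^2=1/(1-x_0)$ and
\[
\|\phi\|^2=\frac{e^{(H-1)D}}{x_0(1-\delta)^{H-2}}\Big(\frac1{1-\delta}+\frac1\delta\Big)=\frac{e^{(H-1)D}}{x_0\delta(1-\delta)^{H-1}}\le\frac{H^2e^{(H-1)D}}{d_m}.
\]
Thus $\|\Psi\|^2\le nH^2d_m^{-1}e^{(H-1)D}(1-x_0)^{-n}$, and the lemma gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
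Let $\mathcal F_t$ be generated by the data up to and including the states at time $t$. The vector $\widehat d_t$ is $\mathcal F_t$-measurable and vanishes at unvisited states. At visited states, both lines of \eqref{eq:w} give $\E[w_t(a|s)|\mathcal F_t]=\pi(a|s)$. Given also the actions at time $t$, the estimates $\widehat P_t$ and $\widehat r_t$ are unbiased wherever $w_t\ne0$. By induction $\E\widehat d_t=d_t^\pi$, and so $\E\vU=v^\pi$.

Define the random set of sparsely visited states and the total weights by
\[
Z=\{(t,s):n_{t,s}\le k\},\quad Y_t(s)=\sum_aw_t(a|s),\quad W_1=1,\quad W_{t+1}=\sum_s\widehat d_t(s)Y_t(s).
\]
Then $W_t=\sum_s\widehat d_t(s)$ for $t\le H$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:W}
W_{t+1}^2\le W_t\sum_s\widehat d_t(s)Y_t(s)^2 .
\end{equation}
Let $\gamma=(1-e^{-\alpha k})^{-1}$. The choice of $k$ gives $\gamma^H\le(1-\frac1{2n})^{-1}\le1+1/n$. Outside $Z$, each weight lies between the TMIS weight and $\gamma$ times that weight. Hence $|\vU-\vT|\le H/n$ when $Z=\emptyset$. In all cases $0\le\vU\le\sum_{t=2}^{H+1}W_t$ and $0\le\vT\le HW_1$. Therefore
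\begin{equation}\label{eq:reduce}
\sqrt{\Var[\vU]}\le\epsilon_n+\frac Hn+H\sqrt{2\Xi},\qquad \Xi:=\max_{t\le H+1}\E\big[W_t^2\one\{Z\ne\emptyset\}\big].
\end{equation}

At a visited state in $Z$, the variable $Y_t(s)$ is the average of $\rho$ over the actions taken there, so $\E[Y_t(s)^2|\mathcal F_t]\le e^D$. Outside $Z$ we have $Y_t(s)\le\gamma$. By \eqref{eq:W}, $\E[W_{t+1}^2|\mathcal F_t]\le\gamma^2e^DW_t^2$. The first time $\zeta$ that appears in $Z$ is a stopping time, and $W_t\le\gamma^{t-1}$ for $t\le\zeta$. Summing over the values of $\zeta$ gives $\Xi\le4e^{HD}\P[Z\neq\emptyset]$. Since $d_m\le1/2$,
\[
\P[Z\ne\emptyset]\le HS\sum_{j\le k}(nd_m)^j(1-d_m)^{n-j}\le HS(1+n)^k(1-d_m)^n .
\]
Substituting into \eqref{eq:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Use Theorem~\ref{thm:lower}, noting that $x_0\to d_m$. Use Theorem~\ref{thm:upper} with $\eta=H^{-1/4}$, noting that $H\sqrt{p_n}\to0$ and $(1+n)^k=e^{O(\log^2H)}$.
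\end{proof}

\section{Proof of Theorem~\ref{thm:instance}}

Throughout, $H$ is large, and the constants $c,C>0$ depend only on $S,\kappa,\pi,\mu$. An episode \emph{jumps} at step $t$ if $s_{t+1}\ne s_t$. Given the past, this has probability at most $K/H$, where $K=S\kappa$. We divide $[H]$ into $L=\lfloor\sqrt H\rfloor$ consecutive \emph{blocks} whose lengths differ by at most one, and let $\ell=O(\sqrt H)$ be the largest length.

\subsection{Avoidance probabilities}

For each $s$, an episode starts at $s$ and never jumps with probability at least $\kappa^{-1}(1-K/H)^H\ge c$. So Assumption~\ref{as:exp} holds with $d_m=c$, and every schedule has $q\le1-c$. A schedule that holds one state throughout has $q\ge c$. Since $0\le G\le HD$, it follows that $n^*=\Theta(H)$ and $\Phi_n\ge-CH$. Since $n\ge H/\kappa$, a schedule attaining $\Phi_n$ also has $q\ge c$.

Every schedule satisfies $G(X)+n\log q(X)\le(n^*-n)\log(1/q(X))$, with equality at a maximizer of the ratio that defines $n^*$. This proves the last sentence of the theorem. The formula for $\mathcal V_n$ follows from (i), (ii) and $\sigma=O(H)$.

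\begin{lemma}[Thickening]\label{lem:thick}
For $X\subseteq[H]\times\cS$, let $X^+$ be the set of $(t,s)$ such that $(u,s)\in X$ for some $u$ with $|u-t|\le\ell$. Then $q(X^+)\ge q(X)-CH^{-1/4}$.
\end{lemma}

\begin{proof}
Let $X_s=\{u:(u,s)\in X\}$, and call the maximal intervals of $[H]\setminus X_s$ the gaps of $s$. Put $g=\lceil H^{3/4}\rceil$. Suppose an episode avoids $X$ but visits $(t,s)\in X^+$. Then $t$ lies in a gap of $s$, and a point $u\in X_s$ adjacent to this gap has $|u-t|\le\ell$. The episode jumps between times $t$ and $u$.

At most $2SH/g$ points are adjacent to gaps of length at least $g$. The probability of a jump within distance $\ell$ of one of them is at most $C\ell/g$.

If the gap is shorter than $g$, so is the episode's stay at $s$ around time $t$. The episode then jumps twice within $g$ steps, or jumps within $g$ steps of an end of $[H]$. This has probability at most $Hg(K/H)^2+2gK/H$. Both bounds are $O(H^{-1/4})$.
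\end{proof}

For a schedule $X$, set $h_H(s)=\one\{(H,s)\notin X\}$ and $\bar h_H=1$. For $t<H$, define backward
\begin{equation}\label{eq:h}
\frac1{\bar h_t(s)}=\sum_a\frac{\mu(a|s)}{(P_th_{t+1})(s,a)},\qquad h_t(s)=\bar h_t(s)\one\{(t,s)\notin X\},
\end{equation}
where $(P_th)(s,a)=\sum_{s'}P_t(s'|s,a)h(s')$. Let $\widetilde q=\sum_sd_1(s)h_1(s)$. All transitions are positive and at most one state is excluded at each time, so $0<\bar h_t\le1$. With arithmetic instead of harmonic means over actions, the recursion would compute $q(X)$.

\begin{lemma}[Harmonic avoidance]\label{lem:harm}
Uniformly over schedules, $\widetilde q\ge q(X)-o(1)$.
\end{lemma}

\begin{proof}
Let $\omega_t(s,a)=\bar h_t(s)/(P_th_{t+1})(s,a)$. Then $\sum_a\mu\omega_t=1$ and $\bar h_t=\sum_a\mu\,\omega_t^2\,P_th_{t+1}$. Unrolling the second identity and conditioning on the states gives
\[
\widetilde q=\E_\mu\Big[\one\{\text{avoid }X\}\prod_{t<H}c_t\Big],\qquad
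c_t=\sum_a\mu(a|s_t)\,\omega_t(s_t,a)^2\,\frac{P_t(s_{t+1}|s_t,a)}{P_t^\mu(s_{t+1}|s_t)} .
\]
Call step $t$ \emph{active} if $\max_a|\omega_t(s_t,a)-1|>H^{-1/8}$. This is determined by $(t,s_t)$. We have three bounds on $c_t$.
\begin{itemize}
\item Without a jump, $c_t\ge1-C/H^2$. Indeed, with $p_a=P_t(s_t|s_t,a)\in[1-K/H,1]$, the Cauchy--Schwarz inequality gives $1/c_t\le(\sum_a\mu p_a)(\sum_a\mu/p_a)\le1+C/H^2$.
\item At an active step without a jump, $c_t\ge(1-K/H)\sum_a\mu\omega_t^2\ge1+\alpha H^{-1/4}/2$.
\item At a jump, $c_t\ge\kappa^{-2}$. At an inactive jump, also $c_t\ge(1-H^{-1/8})^2$.
\end{itemize}
Discard the paths that have more than $\log H$ jumps or that jump at one of their first $\lceil\sqrt H\rceil$ active steps. Their probability is at most $K/\log H+K\lceil\sqrt H\rceil/H=o(1)$.

On a remaining path with no active jump, $\prod c_t\ge(1-C/H)(1-H^{-1/8})^{2\log H}=1-o(1)$. A remaining path with an active jump has at least $\sqrt H$ active steps without a jump, so
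\[
\prod_t c_t\ge(1-C/H)\,\kappa^{-2\log H}(1+\alpha H^{-1/4}/2)^{\sqrt H}\ge1.\qedhere
\]
\end{proof}

\subsection{The lower bound}

\noindent\textbf{Step 1: a regular schedule.} Let $X_0$ attain $\Phi_n$. In each block that $X_0$ meets, choose the state of largest divergence that $X_0$ uses there. Hold this state on the whole block except its first time and its last two times. The result is a schedule
\[
X=\bigcup_{j=1}^JI_j\times\{x_j\},\qquad I_j=[u_j,e_j],\qquad 1\le J\le L .
\]
With $u_{J+1}:=H$, we have $u_1\ge2$ and $e_j+2\le u_{j+1}$ for all $j\le J$. Also $G(X)\ge G(X_0)-3LD$ and $X\subseteq X_0^+$. Define $h_t$ and $\widetilde q$ from $X$. Lemmas~\ref{lem:thick} and~\ref{lem:harm} give $\widetilde q\ge q(X_0)-o(1)\ge c$. As $n\le\kappa H$,
\begin{equation}\label{eq:reg}
e^{G(X)}\,\widetilde q^{\,n}\ge e^{\Phi_n-o(H)}.
\end{equation}

We need a bound on $\lambda_t=\min h_t/\max h_t$. By \eqref{eq:h}, $\max h_t\le\max h_{t+1}$, so $\max h_t\ge\widetilde q$ for all $t$. Every transition probability is at least $1/(\kappa H)$. Hence, at a time $t<H$ that $X$ does not use, $\lambda_t\ge\lambda_{t+1}+(1-\lambda_{t+1})/(\kappa H)$. Iterating,
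\begin{equation}\label{eq:ratio}
\lambda_t\ge1-\Big(1-\frac1{\kappa H}\Big)^{u_{j+1}-t}\ge\frac{u_{j+1}-t}{2\kappa H}\qquad(e_j<t<u_{j+1}).
\end{equation}

\noindent\textbf{Step 2: the perturbation.} Define an MDP that never visits $X$ by
\[
d_1^\circ(s)=\frac{d_1(s)h_1(s)}{\widetilde q},\qquad P_t^\circ(s'|s,a)=\frac{P_t(s'|s,a)h_{t+1}(s')}{(P_th_{t+1})(s,a)}.
\]
Let $\delta_x$ denote the unit row vector at $x$. For $j\le J$ choose a state $y_j\ne x_j$ and put $b_j=\delta_{x_j}-\delta_{y_j}$. Put $b_{J+1}=\delta_z-\delta_{z'}$, with $z,z'$ from Assumption~\ref{as:slow}. Let $\Gamma_j$ be the transition matrix of $P^\circ$ under $\pi$ from time $e_j+1$ to time $u_{j+1}-1$. Let $f_1\equiv1$, and let $f_{j+1}$ be the column vector of signs of $b_j\Gamma_j$. Define
\begin{align*}
\Delta_t(\cdot|s,a)&=f_j(s)\,b_j&&\text{for }t=u_j-1,\ j\le J+1,\\
\Delta_t(\cdot|s,a)&=\one\{s=x_j\}\,\rho(a|x_j)\,b_j&&\text{for }t\in I_j,\ j\le J.
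\end{align*}
The perturbed steps form disjoint \emph{groups} $B_j=\{u_j-1\}\cup I_j$, where $I_{J+1}=\emptyset$. Let $\mathcal T$ be their union.

All entries of $(d_1,P)$ are positive, so the affine hull of a neighborhood of $M$ consists of all $(d_1,P)$ whose rows sum to one. The rows of $\Delta_t$ sum to zero. We may therefore apply Lemma~\ref{lem:coef} to the family with initial law $d_1^\circ$ and kernels $P_t^\circ+\theta_t\Delta_t$, where $\Delta_t=0$ outside $\mathcal T$. We use the monomial $\prod_{t\in\mathcal T}\theta_t$.

\noindent\textbf{Step 3: the coefficient of the value.} Since $H-1\in\mathcal T$, only the last reward contributes. For $t\in I_j$ we have $\Delta_t^\pi=e^{D(x_j)}\delta_{x_j}^\top b_j$, and $b_j\delta_{x_j}^\top=1$. The product of the $\Delta_t^\pi$ over $B_j$ is therefore $e^{|I_j|D(x_j)}f_jb_j$ for $j\le J$. Multiplying the groups and the matrices between them gives
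\[
\psi_v=e^{G(X)}\,\big(r_H^\pi(z)-r_H^\pi(z')\big)\prod_{j=1}^J\|b_j\Gamma_j\|_1 .
\]
Subtract row $y_j$ of the stochastic matrix $\Gamma_j$ from row $x_j$. Hadamard's determinant inequality then gives $\|b_j\Gamma_j\|_1\ge|\det\Gamma_j|$.

Consider a factor of $\Gamma_j$, at a step $t$ with $e_j+1\le t\le u_{j+1}-2$. Its entries are $\nu(s)Q(s,s')h_{t+1}(s')$, where $\nu(s)=\sum_a\pi(a|s)/(P_th_{t+1})(s,a)$ and $Q(s,\cdot)$ is a convex combination of the $P_t(\cdot|s,a)$. By Gershgorin's theorem, $|\det Q|\ge(1-2K/H)^S$. Put $i=u_{j+1}-t-1\ge1$. By \eqref{eq:ratio},
\[
\nu(s)h_{t+1}(s)\ge\frac{h_{t+1}(s)}{h_{t+1}(s)+(K/H)\max h_{t+1}}\ge\frac1{1+2\kappa K/i}.
\]
Hence $|\det\Gamma_j|\ge(1-2K/H)^{SH}\prod_{i\le H}(1+2\kappa K/i)^{-S}\ge H^{-C}$, and
\begin{equation}\label{eq:val}
\psi_v\ge e^{G(X)}H^{-CL}.
\end{equation}

\noindent\textbf{Step 4: the coefficient of the likelihood.} For $B\subseteq\mathcal T$, let $p_B$ be the signed measure on paths that starts from $d_1^\circ$, uses $\Delta_t$ at the steps in $B$, and uses $P_t^\circ$ elsewhere. Then $\Psi=\sum p_{B^1}\otimes\dots\otimes p_{B^n}$, where the sum runs over all ways to distribute $\mathcal T$ among $n$ disjoint sets $B^1,\dots,B^n$.

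If $t\in B\cap I_j$ and $t-1\notin B$, then $p_B=0$. Indeed, $\Delta_t$ requires $s_t=x_j$, and $P^\circ_{t-1}$ gives this state no mass. So in a nonzero term each group belongs to a single episode. There are at most $n^{J+1}$ such terms.

Let $B$ be a union of groups. Then $\|p_B\|^2$ is the total mass of the row vector $(d_1^\circ)^2/d_1$ multiplied by the nonnegative matrices
\[
N_t(s,s')=\sum_a\mu(a|s)\frac{R_t(s'|s,a)^2}{P_t(s'|s,a)},\qquad t=1,\dots,H-1,
\]
where $R_t=\Delta_t$ for $t\in B$ and $R_t=P_t^\circ$ otherwise. We bound the row sums of the product one stretch at a time.
\begin{itemize}
\item \emph{A group $B_j\subseteq B$ with $j\le J$.} The first step contributes at most $2\kappa H$ and the last at most $2\kappa He^{D(x_j)}$. Each step in between must go from $x_j$ to $x_j$ and contributes at most $e^{D(x_j)}/(1-K/H)$. The total is at most $CH^2e^{|I_j|D(x_j)}$. The group $B_{J+1}$ contributes at most $2\kappa H$.
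\item \emph{An unperturbed stretch.} For $t\notin B$, \eqref{eq:h} gives $N_t(1/\bar h_{t+1})=1/\bar h_t$. Since $1/\bar h\ge1$, a stretch that starts at time $t$ has row sums at most $1/\bar h_t(s)$. For the stretch that follows $B_j$, this is at most $2\kappa H/\widetilde q\le CH$ by \eqref{eq:ratio}. The initial stretch, together with the initial vector, contributes at most $\sum_sd_1^\circ(s)^2/(d_1(s)\bar h_1(s))=1/\widetilde q$.
\end{itemize}
Each nonzero term of $\Psi$ therefore has squared norm at most $\widetilde q^{\,-n}(CH^3)^{J+1}e^{G(X)}$. By the triangle inequality,
\[
\|\Psi\|^2\le H^{CL}\,\widetilde q^{\,-n}e^{G(X)} .
\]
Lemma~\ref{lem:coef} and \eqref{eq:val} now give $\Var_M[T]\ge H^{-CL}e^{G(X)}\widetilde q^{\,n}$. Since $L\log H=o(H)$, \eqref{eq:reg} proves (i).\qed

\subsection{The upper bound}

By \eqref{eq:reduce} with $\eta=H^{-1/4}$, it suffices to show that $\Xi\le e^{\Phi_n+o(H)}$. Note that $k=O(\log H)$. Since $\Phi_n\ge-CH$, any contribution of size $e^{-\omega(H)}$ may be ignored.

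\noindent\textbf{Step 1: averaging over the actions.} Let $g_t=\max\{D(s):(t,s)\in Z\}$, with $g_t=0$ if this set is empty. Call step $t$ \emph{exceptional} if some episode jumps out of a state $s$ with $(t,s)\in Z$. Let $E$ be the number of exceptional steps.

Condition on all the states, which determines $Z$ and $E$. The actions are then independent. At a step without a jump, action $a$ has conditional probability at most $\mu(a|s)/(1-K/H)$. The conditional mean of $Y_t(s)^2$ is therefore at most $e^{D(s)}/(1-K/H)$ if $(t,s)\in Z$ and $t$ is not exceptional. It is at most $\alpha^{-2}$ at the other points of $Z$, and at most $\gamma^2$ outside $Z$. Given the states, $\widehat d_t$ depends only on actions before time $t$. Iterating \eqref{eq:W} gives, for every $t$,
\[
\E[W_t^2\mid\text{states}]\le C\alpha^{-2E}\exp\Big(\sum_{u=1}^Hg_u\Big).
\]
Given $\mathcal F_t$, step $t$ is exceptional with probability at most $SkK/H$. Hence $\P[E\ge i]\le\binom Hi(SkK/H)^i\le(eSkK/i)^i$. For $i=\lceil H/\sqrt{\log H}\rceil$ this is $e^{-\omega(H)}$, while $W_t\le(\gamma/\alpha)^H$ always. For smaller $E$ we have $\alpha^{-2E}=e^{o(H)}$. It remains to prove that
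\begin{equation}\label{eq:gain}
\E\Big[e^{\sum_tg_t}\,\one\{Z\ne\emptyset\}\Big]\le e^{\Phi_n+o(H)}.
\end{equation}

\noindent\textbf{Step 2: averaging over the states.} For each block and each state, keep the earliest point of $Z$ in that block at that state, if there is one. Call the resulting set $R$. It has at most $LS$ points and takes at most $(\ell+1)^{LS}=e^{o(H)}$ values.

For a nonempty value of $R$, define a schedule $X_R$ as follows. On each block that $R$ meets, hold the state of largest divergence that $R$ uses there. Then $\sum_tg_t\le G(X_R)$ and $X_R\subseteq R^+$. Lemma~\ref{lem:thick} gives $q(R)\le q(X_R)+CH^{-1/4}$.

If a fixed $R$ is contained in $Z$, then at most $i_0=LSk=O(\sqrt H\log H)$ episodes meet $R$. This has probability at most $\binom n{i_0}q(R)^{n-i_0}$. The contribution of $R$ to \eqref{eq:gain} is thus at most
\[
e^{o(H)}\,e^{G(X_R)}\big(q(X_R)+CH^{-1/4}\big)^{n-i_0}.
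\]
If $q(X_R)\ge H^{-1/8}$, this is at most $e^{o(H)}e^{G(X_R)}q(X_R)^n\le e^{\Phi_n+o(H)}$. Otherwise it is at most $e^{CH}(2H^{-1/8})^{n/2}=e^{-\omega(H)}$. Summing over $R$ proves \eqref{eq:gain}, and hence (ii).\qed

\section{Proofs for nearly unbiased estimators and data splitting}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We may assume $b\le1$, since otherwise the second inequality holds. Put $x_0=3d_m$. For $x\in[x_0,2x_0]$ and $\xi\in\{\pm1\}^{H-1}$, define an MDP on the states $0,+1,-1$ as follows.
\begin{itemize}
\item The initial probabilities are $1-x$, $2x/3$ and $x/3$. State $0$ is absorbing.
\item From $s=\pm1$ at step $t$, action $a^*$ leads to $\xi_ts$. Every other action leads to a uniformly random sign.
\item The only reward is $r_H=\one\{s_H=+1\}$.
\end{itemize}
Each sign has occupancy at least $x/3\ge d_m$, and $1-x\ge d_m$, so this MDP lies in $\cM(d_m)$. Its value is $x/2+\chi x/6$, where $\chi=\prod_t\xi_t$. The estimator $T$ satisfies $\E T^2\le U:=V+4$.

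Draw $\xi$ uniformly and let $F(x)=\E_x[\chi T]$. Then $|F(x)-x/6|\le b$ on $[x_0,2x_0]$. Let $N$ be the number of episodes that do not start at $0$. A change of measure shows that $F$ is the polynomial
\[
F(z)=\E_{x_0}\Big[\chi T\,\Big(\frac z{x_0}\Big)^N\Big(\frac{1-z}{1-x_0}\Big)^{n-N}\Big].
\]
For complex $z$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:growth}
|F(z)|^2\le U\Big(1+\frac{|z-x_0|^2}{x_0(1-x_0)}\Big)^n .
\end{equation}

Given $N=0$, the data are independent of $\chi$. Hence $F'(0)=n\E[\chi T\mid N=1]$. Given $N=1$, the conditional mean of $\chi$ given the data is zero unless the single nonzero episode takes $a^*$ at each of the first $H-1$ steps. That event has probability $\alpha^{H-1}$, so
\[
|F'(0)|^2\le\frac{n^2\alpha^{H-1}U}{\P_{x_0}[N=1]}\le\frac{n\alpha^{H-1}U}{x_0(1-x_0)^n}.
\]
If $|F'(0)|\ge1/12$, this gives the first inequality of the theorem.

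Otherwise $f(z)=F(z)-z/6$ has $|f'(0)|\ge1/12$. Put $z(w)=x_0\big(\frac32+\frac14(w+w^{-1})\big)$ and $m(r)=\max_{|w|=r}|f(z(w))|$. We estimate $m$ on three circles.
\begin{itemize}
\item The unit circle maps onto $[x_0,2x_0]$, so $m(1)\le b$.
\item The circle $|w|=9$ maps onto an ellipse that encloses the disc $|z|\le x_0/2$. Cauchy's estimate gives $m(9)\ge x_0/24$.
\item On $|w|=81$ we have $|z-x_0|\le21x_0$ and $|z|/6\le2\le\sqrt U$. Since $x_0\le1/2$, \eqref{eq:growth} gives $m(81)\le2\sqrt Ue^{441nx_0}$.
\end{itemize}
Hadamard's three-circles theorem states that $m(9)^2\le m(1)m(81)$. Hence $x_0^2/576\le2b\sqrt Ue^{441nx_0}$, which is the second inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
The mean square error of the average is the squared bias of the fold estimator plus $n_0/n$ times its variance. So the fold estimator has $b=O(H/\sqrt n)$ and $V=O(H^2)$. Apply Theorem~\ref{thm:bias} with $n_0$ episodes.

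Since $\log\frac1{1-3d_m}\le6d_m$, the first alternative gives
\[
6n_0d_m+\log n_0\ge(H-1)\log(1/\alpha)-O(\log H).
\]
Hence $n_0d_m\ge H\log(1/\alpha)/7$ for large $H$. In the second alternative, $b\sqrt{V+4}=O(H^2/\sqrt n)=O(n^{-1/10})$, so $1323\,n_0d_m\ge\frac1{10}\log n-O(1)$. This proves the lower bound.

For the converse, let $C$ be a large constant depending on $\alpha$ and $d_m$, and discard any incomplete fold. If $\log n\le H$, use TMIS on folds of size $\lceil C\log n\rceil$. By Lemma~\ref{lem:tmis} with $\eta=1/2$, it has bias at most $H/n$ and variance $O(H^2/n_0)$. If $\log n>H$, use $\vU$ on folds of size $\lceil CH\rceil$. By Theorem~\ref{thm:upper}, it has no bias and variance $O(H^2/n_0)$. In both cases the average has mean square error $O(H^2/n)$.
\end{proof}

\end{document}
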